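# LiNGAM without Linearity: Rough Noise Identifies Arbitrary Smooth Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with dependent variables, residuals can be independent in both regression directions only if the variables are Gaussian. For unrestricted mechanisms $Y=f(X,N)$ both directions always fit, which is usually taken to mean that causal discovery needs a functional form. We show that smoothness can take its place. Call a variable $C^s$-Gaussian if it is the image of a Gaussian under a $C^s$ diffeomorphism. We prove a Darmois–Skitovich theorem for arbitrary $C^s$ diffeomorphisms in which these variables play the role of Gaussians. A single kink in a noise density then identifies every incoming edge that moves the kink, against all competing models with $C^2$ mechanisms. The theorem also gives necessary and sufficient conditions for nonlinear independent component analysis without auxiliary variables. Finally, we give a direction test that is valid without knowing whether the noise is rough. Its sample complexity is minimax optimal, and matches a lower bound that holds even for linear mechanisms.

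## 1. Introduction

Structural causal models describe each variable as a function of its causes and an independent noise. Observational data can reveal the direction of such a relation only if the model class is restricted.

LiNGAM restricts mechanisms to be linear (Shimizu et al., 2006; 2011). By the Darmois–Skitovich theorem, only Gaussian variables then hide the direction (Darmois, 1953). Ding and Zhang (2025) observe that non-Gaussianity need not be known beforehand, because independence tests in the two directions reveal the exceptional case. They keep linearity as a standing assumption.

Other work replaces linearity by another functional form: additive noise (Hoyer et al., 2009; Peters et al., 2014), post-nonlinear models (Zhang and Hyvärinen, 2009), or location-scale models (Immer et al., 2023; Xia et al., 2026). For general invertible mechanisms, Xi et al. (2025) derive a differential equation involving both directions and leave a general analysis open. The obstacle is the Darmois construction, which produces an independent residual in either direction (Hyvärinen and Pajunen, 1999; Zhang et al., 2015). For the same reason, nonlinear independent component analysis (ICA) usually relies on auxiliary variables (Khemakhem et al., 2020) or structured mixing maps (Buchholz et al., 2022; Kivva et al., 2022).

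This paper assumes only that mechanisms are smooth and increasing in the noise. It makes three contributions.

1. **Causal graphs.** One level at which a noise density is too rough identifies every incoming edge that moves the corresponding conditional quantile. If every edge is of this kind, the whole model is identified (Theorem 4.5). The required degree of roughness is sharp (Corollary 4.6).
2. **Nonlinear ICA.** We determine exactly which sources are identifiable under $C^s$ mixing. Under analytic mixing, sources with positive continuous densities are identifiable if and only if at most one density is analytic (Theorem 4.4). This is the nonlinear counterpart of the "at most one Gaussian" theorem of Comon (1994).
3. **Finite samples.** A rough feature of height $a$ and width $h$ in the noise density reveals the direction, with error probability $\delta$, from order $\log(1/(h\delta))/(a^2h)$ samples. This order is optimal (Theorem 5.2).

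Several ideas have precedents. Preferring the direction with the simpler mechanism is an established heuristic (Janzing and Schölkopf, 2010; Mooij et al., 2010). The closest rigorous work is that of Barin-Pacela et al. (2024), who recover quantized latent factors from axis-aligned jumps of a density under a diffeomorphism. They do not need independence, whereas we use it to handle singularities of every kind. We also recall a recent result identifying analytic mixtures of Laplace-like sources with finitely many kinks. We have no verified reference for it, and we do not claim that special case of Theorem 4.4(b). The averaging argument in Lemma 4.2 is a standard device for functional equations (Járai, 2005).

## 2. Notation

For real $r\ge0$, a function is $C^r$ if it has $\lfloor r\rfloor$ continuous derivatives and those of top order are locally Hölder with exponent $r-\lfloor r\rfloor$. The symbols $C^\infty$ and $C^\omega$ mean smooth and real analytic. Throughout, $s\in[1,\infty]\cup\{\omega\}$, with $\infty-1=\infty$ and $\omega-1=\omega$. A *box* is a product of open intervals, possibly unbounded. The standard normal distribution function is $\Phi$.

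**Definition 2.1 (Sources and singular levels).** A *source* is a real random variable $S$ whose density $p$ vanishes outside an open interval $J$ and has $\log p$ locally integrable on $J$. A level $c\in J$ is *regular* if $\log p$ agrees almost everywhere near $c$ with a $C^{s-1}$ function. Otherwise it is *singular*. We write $\Sigma_s(S)$ for the set of singular levels, and call $S$ *$C^s$-Gaussian* if this set is empty.

A source is $C^s$-Gaussian exactly when it is the image of a standard Gaussian under a $C^s$ diffeomorphism. The inverse diffeomorphism can be taken to be $\Phi^{-1}\circ F_S$, where $F_S$ is the distribution function. A jump of the density is singular for every $s$. The kink of the Laplace density is singular for $s\ge2$.

**Definition 2.2 (Smooth causal model).** A *$C^s$ causal model* for $X=(X_1,\dots,X_d)$ consists of a directed acyclic graph $G$, independent sources $N_1,\dots,N_d$, and $C^s$ functions $f_j(x,t)$ such that
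$$X_j=f_j(X_{\mathrm{pa}(j)},N_j),\qquad \partial_tf_j>0 .$$
The map $N\mapsto X$ is then a $C^s$ diffeomorphism from a box onto an open set $\Omega$. We require $\Omega$ to be the interior of the support of $X$, which is automatic if each $f_j(x,\cdot)$ is onto $\mathbb R$. Each $f_j$ is considered only on the range of its arguments. The model is *minimal* if $\partial_if_j\not\equiv0$ for every edge $i\to j$.

We write $N_j=\nu_j(X)$ for the inverse map. The function $\nu_j$ depends only on $x_j$ and $x_{\mathrm{pa}(j)}$, and
$$\partial_j\nu_j=1/\partial_tf_j>0,\qquad \partial_i\nu_j=-\partial_if_j/\partial_tf_j\quad(i\in\mathrm{pa}(j)).\tag{1}$$

## 3. Problem Formulation

For two variables, the competing explanations are
$$\text{forward: } Y=f(X,N),\ N\perp X;\qquad\text{reverse: } X=g(Y,M),\ M\perp Y .$$
The Darmois residual $M=F_{X|Y}(X\mid Y)$ is always independent of $Y$. If the joint density is smooth and positive on a closed rectangle that carries all the mass, the corresponding $g$ is smooth. Smooth mechanisms together with smooth noise therefore cannot suffice in general.

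We ask three questions. Which noise laws exclude every reverse model of class $C^s$? What do they identify when there are many variables? How many observations are needed if we do not know beforehand that the noise has such a law?

The last question is our version of the equivalence proposed by Ding and Zhang (2025), who assert that a Gaussianity test and an independence test agree on every sample. Their argument identifies the outcome of a test with the truth of its hypothesis, so it gives no finite-sample guarantee. We compare sample complexities instead.

One elementary fact supplies the asymmetry between cause and effect. Let $V=F(Z,N)$, where $Z\perp N$ and $F$ is strictly increasing in $N$. Then $\theta(t)=\mathbb E\arctan F(Z,t)$ is strictly increasing. For an independent copy $\tilde N$ of $N$,
$$\operatorname{Cov}(\mathbf 1\{N>c\},\arctan V)=\mathbb E\big[(\theta(N)-\theta(\tilde N))\mathbf 1\{\tilde N\le c<N\}\big]>0\tag{2}$$
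whenever $0<\mathbb P(N>c)<1$. The same holds with $\{N\ge c\}$ in place of $\{N>c\}$. Thus a variable is never independent of a nontrivial threshold event of its own noise.

## 4. Generalized Gaussianity and Independence in Smooth Models

We first state the one external result needed in the analytic case.

**Lemma 4.1 (Hörmander, 1990, §§8.4–8.5).** *Let $u_0,\dots,u_L$ be analytic functions near a point, with nonzero gradients there. Suppose that no $\nabla u_k$ with $k\ge1$ is parallel to $\nabla u_0$ at that point. Let $e_k$ be analytic functions and $b_k$ distributions in one variable. If $\sum_ke_k\cdot(b_k\circ u_k)$ is analytic near the point, then so is $e_0\cdot(b_0\circ u_0)$.*

Indeed, the analytic wave front set of the $k$th term contains only multiples of $\nabla u_k$. The wave front set of the zeroth term over the point is therefore empty, which is equivalent to analyticity.

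**Lemma 4.2.** *Let $u_1,\dots,u_L$ be $C^s$ functions of $(t,z)\in\mathbb R\times\mathbb R^{d-1}$ near $(c,z_0)$, with $\nabla_zu_k(c,z_0)\ne0$ for all $k$. Suppose that locally integrable functions $b_0,\dots,b_L$ satisfy*
$$b_0(t)=w(t,z)+\sum_{k=1}^Lb_k(u_k(t,z))$$
*almost everywhere near that point, with $w\in C^{s-1}$. Then $b_0$ agrees almost everywhere near $c$ with a $C^{s-1}$ function.*

*Proof.* For $s=\omega$, apply Lemma 4.1 with $u_0=t$.

Otherwise, rotate $z=(z_1,z')$ so that $\partial_{z_1}u_k\neq0$ at the point for every $k$. Integrate the identity against a smooth probability density $\chi(z)$ supported close to $z_0$. The left side stays $b_0(t)$, and the integral of $w$ is $C^{s-1}$.

In the $k$th term, substitute $v=u_k(t,z_1,z')$. The inverse $z_1=\zeta(t,v,z')$ is $C^s$, and the term becomes
$$\int b_k(v)\Big[\int\chi(\zeta(t,v,z'),z')\,|\partial_v\zeta(t,v,z')|\,dz'\Big]dv.\tag{3}$$
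The bracket is $C^{s-1}$, and for $t$ near $c$ its support in $v$ lies in a fixed compact set. Hence (3) is $C^{s-1}$ in $t$. ∎

**Theorem 4.3 (Nonlinear Darmois–Skitovich theorem).** *Let $S=(S_1,\dots,S_d)$, $d\ge2$, be independent sources on a box $D$. Let $T$ be a $C^s$ diffeomorphism of $D$ onto a box $D'$ such that $S'=T(S)$ has independent components. For every $i$ and every $c\in\Sigma_s(S_i)$, there are $j$ and $c'$ such that*
$$T\big(\{x\in D:x_i=c\}\big)=\{y\in D':y_j=c'\}.$$
*In particular, the event $\{S_i<c\}$ equals $\{S'_j<c'\}$ or $\{S'_j>c'\}$.*

*Proof.* Let $p_k$ and $q_j$ be the densities of $S_k$ and $S'_j$. The log-density of $S'$ is locally integrable on $D'$, so each $\log q_j$ is locally integrable by Fubini's theorem. Changing variables gives, almost everywhere,
$$\log p_i(x_i)=\log|\det \nabla T(x)|+\sum_j\log q_j(T_j(x))-\sum_{k\ne i}\log p_k(x_k).\tag{4}$$

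Let $z$ denote the coordinates other than $x_i$. Put
$$H=\{x\in D:x_i=c\},\qquad H_j=\{x\in H:\nabla_zT_j(x)=0\}.$$
If some point of $H$ belonged to no $H_j$, Lemma 4.2 applied to (4) would make $c$ regular. So the relatively closed sets $H_j$ cover $H$. They are disjoint, because two rows of an invertible Jacobian cannot both be parallel to the $i$th coordinate vector. Since $H$ is connected, $H=H_j$ for one $j$, and $T_j$ has a constant value $c'$ on $H$.

Let $H'=\{y\in D':y_j=c'\}$. The restriction $T:H\to H'$ is a local diffeomorphism, so its image is open in $H'$. The image is also closed, because $T$ is a homeomorphism onto $D'$. Hence $T(H)=H'$, and $T$ maps the two components of $D\setminus H$ onto those of $D'\setminus H'$. ∎

Each singular level thus marks a binary feature that every independent representation must contain. We now determine when the sources themselves are recovered. Call $S$ *$C^s$-identifiable* if every $T$ as in Theorem 4.3 is a coordinatewise map followed by a permutation. This is the usual notion in nonlinear ICA, where $T$ is the mixing map followed by a candidate unmixing map.

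**Theorem 4.4 (Nonlinear ICA).** *Let $S$ consist of $d\ge2$ independent sources.*

*(a) For $s\in[1,\infty]$, $S$ is $C^s$-identifiable if and only if at most one source has a regular level.*

*(b) Suppose the densities are positive and continuous on their intervals. Then $S$ is $C^\omega$-identifiable if and only if at most one source is $C^\omega$-Gaussian.*

*Proof.* **Sufficiency.** We first show that, for every $i$ with at most one exception, some $T_j$ depends on $x_i$ alone.

In (a), suppose every level of $S_i$ is singular. By the preceding proof, the disjoint closed sets $\{\nabla_zT_j=0\}$ cover the connected set $D$. One of them is therefore all of $D$.

In (b), take $c\in\Sigma_\omega(S_i)$ and the index $j$ from Theorem 4.3. Suppose $\partial_kT_j\not\equiv0$ for some $k\neq i$. Apply the vector field
$$(\partial_kT_j)\,\partial_i-(\partial_iT_j)\,\partial_k$$
to (4) in the sense of distributions. It annihilates $\log q_j(T_j)$. On $H$, the gradients of the other $T_l$ and the other coordinates are not parallel to $\nabla x_i$. Lemma 4.1 therefore shows that $(\partial_kT_j)\,(\log p_i)'(x_i)$ is analytic near a point of $H$.

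Since $\partial_kT_j$ is analytic and not identically zero, we can fix a nearby $z$ for which it is not identically zero in $x_i$. Then $(\log p_i)'$ agrees with a single meromorphic function on a punctured neighbourhood of $c$. A pole at $c$ would make $\log p_i$ unbounded. So there is no pole, and continuity makes $\log p_i$ analytic at $c$, a contradiction. Thus $T_j$ depends on $x_i$ alone.

In both cases we may relabel so that $T_i=T_i(x_i)$ for $i<d$. Invertibility gives $T_i'\ne0$ and $\partial_dT_d\neq0$. Consequently $S'_d$ is independent of $(S_1,\dots,S_{d-1})$. For almost every $z$, the map $T_d(z,\cdot)$ therefore transports the law of $S_d$ to that of $S_d'$. These maps are continuous and monotone with a common orientation, and such a transport is unique. By continuity, $T_d$ does not depend on $z$.

**Necessity.** In (a), suppose two sources have regular levels. On a small rectangle around this pair of levels, their distribution functions give $C^s$ coordinates in which the law is Lebesgue measure. In polar coordinates about the centre, apply $(r,\vartheta)\mapsto(r,\vartheta+\rho(r))$, where $\rho\not\equiv0$ is smooth and supported on a small annulus. Extend this map by the identity. It preserves the law of $S$ and is not of the permitted form.

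In (b), map two $C^\omega$-Gaussian sources to standard Gaussians and rotate them by $\pi/4$. ∎

For causal models, one singular level per mechanism is enough even without analyticity. Call an edge $i\to j$ *marked* if $\partial_if_j(\cdot,c)\not\equiv0$ for some $c\in\Sigma_s(N_j)$. In words, $X_i$ moves the conditional quantile of $X_j$ at which the noise is rough. In a minimal additive or post-nonlinear model, every edge into $j$ is marked as soon as $N_j$ has a singular level.

**Theorem 4.5 (Causal graphs).** *Let $(G,f,N)$ and $(G',f',N')$ be $C^s$ causal models for the same random vector.*

*(a) For every $j$ and $c\in\Sigma_s(N_j)$, there is $c'$ with $\{N_j<c\}=\{N'_j<c'\}$. Every marked edge of $G$ is an edge of $G'$.*

*(b) If every edge of $G$ is marked and the second model is minimal, then $G'=G$ and each $N_j'$ is an increasing function of $N_j$.*

*(c) For $s=\omega$, the conclusion of (b) also holds if both models are minimal, the $N_j$ have positive continuous densities, and at most one $N_j$ is $C^\omega$-Gaussian.*

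*Proof.* (a) Apply Theorem 4.3 to the map $N\mapsto X\mapsto N'$. For some $k$ and $c'$, the hypersurfaces $\{\nu_j=c\}$ and $\{\nu_k'=c'\}$ coincide, and $\{N_j<c\}$ is determined by $N_k'$. The nonzero gradients of $\nu_j$ and $\nu_k'$ are parallel on this hypersurface. Since $\partial_j\nu_j>0$, either $k=j$ or $j$ is a parent of $k$ in $G'$.

In the second case, $X_j$ is independent of $N_k'$ and hence of $\{N_j<c\}$. This contradicts (2). So $k=j$, and the sides correspond as stated because $\nu_j$ and $\nu_j'$ both increase in $x_j$.

If $c$ marks the edge $i\to j$, then (1) gives $\partial_i\nu_j\neq0$ somewhere on the hypersurface. At that point $\partial_i\nu'_j\ne0$ as well, so $i\to j$ is in $G'$.

(b) By (a), $G\subseteq G'$. Since $G'$ is acyclic, the parents of $j$ in $G'$ are nondescendants of $j$ in $G$, so they are jointly independent of $N_j$. Evaluate at $X_j$ its conditional distribution function given these parents. The two models give
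$$F_{N_j}(N_j)=F_{N_j'}(N_j')\quad\text{almost surely}.$$
By continuity, $\nu_j'$ is an increasing function of $\nu_j$ throughout $\Omega$. Hence $\partial_i\nu_j'\equiv0$ unless $i=j$ or $i\to j$ is in $G$. Minimality gives $G'=G$.

(c) By Theorem 4.4(b), the $N_k'$ are functions of the individual $N_j$ up to a permutation. By (a), this permutation fixes every $j$ whose noise has a singular level, and therefore also the remaining index. Thus $\nu_j'$ is an increasing function of $\nu_j$, and their gradients are parallel everywhere. Equation (1) and minimality give $G=G'$. ∎

In (b) and (c), the mechanisms agree up to a relabelling of noise values. Interventional and counterfactual predictions within the support are therefore identified too. No faithfulness assumption is used, and the competing model need not have any particular functional form.

**Corollary 4.6 (Two variables).** *Suppose that $Y=f(X,N)$ and $X=g(Y,M)$ are both $C^s$ causal models. Then:*

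1. *$f(\cdot,c)$ is constant for every $c\in\Sigma_s(N)$.*
2. *$Y$ is independent of $\{X<c\}$ for every $c\in\Sigma_s(X)$.*

*In particular, if $\partial_xf$ never vanishes, then $X$ and $N$ are both $C^s$-Gaussian. Conversely, every pair of $C^s$-Gaussian laws occurs in a reversible $C^s$ model with $\partial_xf>0$.*

*Proof.* The first claim holds because the edge $X\to Y$ cannot be marked. The second holds because $\{X<c\}=\{M<c'\}$ by Theorem 4.5(a). If $\partial_xf$ never vanishes, the first claim gives $\Sigma_s(N)=\emptyset$. The second gives $\Sigma_s(X)=\emptyset$, by (2) applied to $\pm Y$ with $X$ in the role of the noise.

For the converse, write $X=\alpha_1(Z_1)$ and $N=\alpha_2(Z_2)$, with increasing $C^s$ diffeomorphisms $\alpha_i$ and independent standard Gaussians $Z_i$. Take $Y=\alpha_1^{-1}(X)+\alpha_2^{-1}(N)$ and $M=Z_1-Z_2$. Then $M\perp Y$ and $X=\alpha_1((Y+M)/2)$. ∎

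Replacing "$C^s$" by "affine" in the last two sentences of the corollary gives the classical bivariate LiNGAM theorem. The next result covers noise with atoms, gaps or a singular part.

**Proposition 4.7.** *Let $f,g\in C^1(\mathbb R^2)$. Suppose that $f(x,\cdot)$ and $g(y,\cdot)$ are increasing diffeomorphisms of $\mathbb R$, and that each $f(\cdot,t)$ is a diffeomorphism of $\mathbb R$. Let $X$ have an almost everywhere positive density, let $N$ be nonconstant, and suppose*
$$Y=f(X,N),\quad N\perp X,\qquad X=g(Y,M),\quad M\perp Y.$$
*Then the law of $N$ is equivalent to Lebesgue measure on an interval.*

*Proof.* Write $N=\nu(X,Y)$ and $M=\mu(X,Y)$, with laws $Q_N$ and $Q_M$. The laws of $X$ and $Y$ are both equivalent to Lebesgue measure.

Call $c$ *transversal* if $\nabla\nu$ and $\nabla\mu$ are linearly independent somewhere on $\{\nu=c\}$. Near such a point, $(t,v)=(\nu,\mu)$ are coordinates. In them the joint law is equivalent both to $Q_N(dt)\,dv$ and to $dt\,Q_M(dv)$. So near a transversal level, $Q_N$ is either zero or equivalent to Lebesgue measure.

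If $c$ is not transversal, then $\mu$ is constant on $\{\nu=c\}$. As in the last paragraph of the proof of Theorem 4.3, the events $\{N<c\}$ and $\{N\le c\}$ are then determined by $M$. They are thus independent of $Y$, and by (2) each has probability $0$ or $1$.

It follows that $Q_N$ has no atoms, and that every interior point of the convex hull of its support is transversal. This interior is connected and has mass one, so $Q_N$ is equivalent to Lebesgue measure on it. ∎

## 5. Algorithms

The proofs suggest a procedure. Look for a curve along which the joint density is rough, and record on which side of it each observation lies. This indicator is independent of the cause and correlated with the effect.

### 5.1 Model classes and procedure

Fix a real $s\ge2$ and put $\beta=s-1$. Let $\|\cdot\|_\beta$ be the uniform Hölder norm, taken as the maximum of the relevant suprema and Hölder constants. Fix a smooth kernel $K\not\equiv0$ supported in $[-1,1]$ with $\int z^kK(z)\,dz=0$ for $0\le k\le\lfloor\beta\rfloor$. Fix $R$, sufficiently large in terms of $s$ and $K$. Constants depend only on $(s,K,R)$ unless stated otherwise.

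Let $\mathcal M_\to$ contain the laws of $(X,f(X,N))$ with $X\perp N$, $f\in C^s(\mathbb R^2)$, and
$$|f(0,0)|\le R,\quad\|\nabla f\|_\beta\le R,\quad\partial_tf\ge1/R,\quad\|p_X\|_\beta\le R,\quad p_N\le R,$$
$$\mathbb E|X|\le R,\quad\mathbb E|N|\le R,\quad \min\{p_X(t),p_N(t)\}\ge e^{-R(1+t^2)}.$$
The noise density need only be measurable, and it may be Gaussian. Define $\mathcal M_\leftarrow$ by exchanging the variables.

**Definition 5.1 (Crease).** The noise has an *$(h,a)$-crease* at $c\in[-R,R]$ if
$$p_N(c+hz)=q_0(c+hz)+a\psi(z)\qquad(|z|\le2),$$
where $\|q_0\|_\beta\le R$, $|\psi|\le1$ and $|\int K\psi|\ge1/R$.

Split $2n$ independent observations into halves with empirical measures $P_n$ and $P_n'$. For $n\ge2$ and $0<\delta\le1/4$, put
$$\lambda=\log(n/\delta),\qquad\ell=(\lambda/n)^{1/(2s+1)},\qquad r(\sigma)=C_3\Big(\sqrt{\tfrac{\lambda}{n\sigma}}+\tfrac\lambda{n\sigma}\Big).$$
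If $\ell>1$, return "undetermined". The integers $B,m$ and the constants $C_1,C_2,C_3$ are chosen in the proofs.

Partition $[-B,B]$ in two ways: into equal *bins* $I$ of length in $[\ell/2,\ell]$, and into *windows* $W_k$ of length $1/m$. Let $\chi_k$ be translates of one smooth probability density, with $\chi_k$ supported inside $W_k$. Define
$$\mathcal G=\{\gamma\in C^s(\mathbb R):|\gamma(0)|\le3R^2,\ \|\gamma'\|_\beta\le R\},$$
$$\phi_{\gamma,k,\sigma}(x,y)=\frac{\chi_k(x)}\sigma K\Big(\frac{y-\gamma(x)}\sigma\Big),\qquad \Lambda(\gamma)=\operatorname{Cov}(\mathbf 1\{Y>\gamma(X)\},\arctan Y).$$

In $\mathcal M_\to$, both $p_N$ and the derivative of the function $\theta$ in (2) are bounded below on $[-R-2,R+2]$. Hence there is a constant $\kappa>0$ with
$$\Lambda(f(\cdot,c))\ge\kappa\qquad(|c|\le R).\tag{5}$$

**Algorithm 1 (Direction from a crease).**

1. **Fit quantile curves.** For each $\tau\in\{1/n,\dots,(n-1)/n\}$, choose $\gamma_\tau\in\mathcal G$, if one exists, such that for all bins
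$$\big|P_n[\mathbf 1_I(X)(\mathbf 1\{Y\le\gamma_\tau(X)\}-\tau)]\big|\le C_1\ell^{s+1}.$$
2. **Detect a crease.** Keep $\gamma_\tau$ if, for every window $W_k$, some $\sigma\in n^{-1}\mathbb Z\cap(0,1/m]$ satisfies
$$|P_n'\phi_{\gamma_\tau,k,\sigma}|>C_2\sigma^\beta+r(\sigma).$$
3. **Test dependence.** Set $\varphi_\to=1$ if the estimate of $\Lambda$ from $P_n'$ exceeds $\kappa/2+r(1)$ for some kept curve. Otherwise set $\varphi_\to=0$.
4. **Decide.** Compute $\varphi_\leftarrow$ with the variables exchanged. According to $(\varphi_\to,\varphi_\leftarrow)$, return:
   - $(1,0)$: $X\to Y$.
   - $(0,1)$: $Y\to X$.
   - $(0,0)$: undetermined.
   - $(1,1)$: both model classes rejected.

The algorithm uses $s$ and $R$, but not the existence, position or size of a crease. Our guarantees concern samples rather than running time.

**Theorem 5.2.** *There are positive constants $A,C,c_0,h_0$ with the following properties. In (b) and (c), assume $h\le h_0$ and $Ah^{s-1}\le a\le h^{3/4}$.*

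*(a) Under every law in $\mathcal M_\leftarrow$, Algorithm 1 returns $X\to Y$ with probability at most $\delta$. The symmetric statement also holds.*

*(b) Under every law in $\mathcal M_\to$ or $\mathcal M_\leftarrow$ whose noise has an $(h,a)$-crease, it returns the correct direction with probability at least $1-\delta$, provided*
$$n\ge C\,\frac{\log(1/(h\delta))}{a^2h}.$$

*(c) Any procedure with the success guarantee in (b) needs at least $c_0\log(1/(h\delta))/(a^2h)$ observations, even if the mechanism is known to be linear. The same lower bound applies to distinguishing standard Gaussian noise from noise with an $(h,a)$-crease when the noise is observed directly.*

Part (b) and the last sentence of (c) give the equivalence sought in Section 3. Up to constants, finding the direction under an unknown smooth mechanism costs no more than testing the noise itself for Gaussianity against these alternatives.

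### 5.2 Proof of the guarantees

**Lemma 5.3.** *One can choose $B$, and then for each sufficiently large $m$ a constant $C_2$, so that the following holds. Let $P\in\mathcal M_\leftarrow$ and $\gamma\in\mathcal G$. If every window has some $\sigma\le1/m$ with $|P\phi_{\gamma,k,\sigma}|>C_2\sigma^\beta$, then $|\Lambda(\gamma)|\le\kappa/2$.*

*Proof.* Write $X=g(Y,M)$ and $M=\mu(X,Y)$. The joint density is $p=w\cdot p_M(\mu)$, where $w=p_Y\,\partial_x\mu$ has $\|w\|_\beta\le C$. Put $u(x,t)=\mu(x,\gamma(x)+t)$ and $u_0=u(0,0)$. Then $\|\nabla u\|_\beta\le C$ and $|u_0|\le C$.

Suppose $|\partial_xu|\ge1/m$ throughout $W_k\times[-\sigma,\sigma]$. The substitution in (3), together with $p_M\le R$, shows that
$$t\mapsto\int\chi_k(x)\,p(x,\gamma(x)+t)\,dx$$
has $C^\beta$ norm at most $C(m)$ on $[-\sigma,\sigma]$. Taylor's theorem and the vanishing moments of $K$ then give $|P\phi_{\gamma,k,\sigma}|\le C_2\sigma^\beta$. This defines $C_2$.

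Under the hypothesis, each $W_k\times[-1/m,1/m]$ therefore contains a point with $|\partial_xu|<1/m$. Since $\beta\ge1$, $\partial_xu$ is Lipschitz. Hence $|\partial_xu(x,0)|\le C/m$ on $[-B,B]$, and
$$|\mu(x,\gamma(x))-u_0|\le\varepsilon:=CB/m\qquad(|x|\le B).\tag{6}$$

Now choose the constants in order. Take $B_0$ so that $\mathbb P(\max\{|X|,|Y|\}>B_0)\le\kappa/(4\pi)$ in both model classes. Take $B>B_0$ so that $|g(y,v)|<B$ whenever $|y|\le B_0$ and $|v-u_0|\le1$. Take $m$ large enough that $\varepsilon\le1$ and $2R\varepsilon\le\kappa/(4\pi)$.

Inside $[-B,B]\times[-B_0,B_0]$, the set $\{\mu<u_0-\varepsilon\}$ is a union of horizontal segments attached to the left edge, and it contains that whole edge. It is therefore connected. By (6) it misses the graph of $\gamma$, so $\mathbf 1\{y>\gamma(x)\}$ is constant on it. The same holds for $\{\mu>u_0+\varepsilon\}$.

Thus $\mathbf 1\{Y>\gamma(X)\}$ equals a $\{0,1\}$-valued function of $M$ outside an event of probability at most $\kappa/(2\pi)$. Since $M\perp Y$ and the range of $\arctan$ has length $\pi$, the claim follows. ∎

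**Lemma 5.4.** *For sufficiently large $m$ and then sufficiently small $h_0$, the following holds. Let $P\in\mathcal M_\to$ have an $(h,a)$-crease at $c$, with $h\le h_0$. Suppose $1/n\le h/m$ and $|\gamma-f(\cdot,c)|\le h/m$ on $[-B,B]$. Then $\Lambda(\gamma)\ge2\kappa/3$, and each window has a width $\sigma\in[h/(2R),2Rh]$ in the grid of Step 2 with*
$$|P\phi_{\gamma,k,\sigma}|\ge a/C-Ch^\beta .$$

*Proof.* The side indicators of $\gamma$ and $f(\cdot,c)$ differ with probability at most $\kappa/(4\pi)+Ch$. The first claim follows from (5).

Fix $x_k\in W_k$, and let $\sigma$ be the multiple of $1/n$ nearest to $h\,\partial_tf(x_k,c)$. For $x\in W_k$ and $|z|\le2$,
$$\frac{f(x,c+hz)-\gamma(x)}\sigma=z+O(1/m),\tag{7}$$
with an implied constant independent of $m$. Write $N=\nu(X,Y)$. By (7) and monotonicity, $|\nu-c|\le2h$ on the support of $\phi_{\gamma,k,\sigma}$. On that support the density is therefore
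$$p_X\,\partial_y\nu\;q_0(\nu)+a\,p_X\,\partial_y\nu\;\psi\big((\nu-c)/h\big).$$

The first term has bounded $C^\beta$ norm and contributes $O(h^\beta)$. After the substitution $z=(\nu-c)/h$, the second contributes
$$\frac{ah}\sigma\int\chi_k(x)p_X(x)\int_{-2}^2K\Big(\frac{f(x,c+hz)-\gamma(x)}\sigma\Big)\psi(z)\,dz\,dx .$$
By (7), the inner integral is $\int K\psi+O(1/m)$. For large $m$ it has a fixed sign and absolute value at least $1/(2R)$. Finally, $p_X$ is bounded below on $[-B,B]$. ∎

From now on $m$ is fixed so that both lemmas hold.

**Lemma 5.5.** *Let $P\in\mathcal M_\to$ and $|c|\le R$, and let $\ell$ be sufficiently small. For a suitable $C_1$, with probability at least $1-\delta/4$, Step 1 produces a curve with $|\gamma_\tau-f(\cdot,c)|\le C\ell^s$ on $[-B,B]$.*

*Proof.* Let $c_\tau$ be the $\tau$-quantile of $N$, and note that $\sqrt{\ell\lambda/n}=\ell^{s+1}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$, all bins and grid levels satisfy
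$$\big|P_n[\mathbf 1_I(X)(\mathbf 1\{N\le c_\tau\}-\tau)]\big|\le C_1\ell^{s+1},\qquad P_n(X\in I)\ge\ell/C.\tag{8}$$
Let $\tau$ be the grid level nearest to $F_N(c)$. Then $|c_\tau-c|\le C/n\le C\ell^s$. By (8), $f(\cdot,c_\tau)$ is feasible in Step 1, so $\gamma_\tau$ exists.

Let $\Delta$ be a multiple of $1/n$ of size about $C'\ell^s$, with $C'$ large. If $\gamma_\tau\ge f(\cdot,c_{\tau+\Delta})$ throughout a bin, then (8) makes its Step 1 statistic at least $\Delta\ell/C-C_1\ell^{s+1}$. This exceeds $C_1\ell^{s+1}$, which is impossible. Likewise, $\gamma_\tau\le f(\cdot,c_{\tau-\Delta})$ cannot hold throughout a bin. Since $p_N$ is bounded below near $c$, every bin contains a point where $e=\gamma_\tau-f(\cdot,c)$ is $O(\ell^s)$.

Given $x\in[-B,B]$, take $\lfloor s\rfloor+1$ such points from alternate bins near $x$. They lie within $C\ell$ of $x$ and are at least $\ell/2$ apart. Since $\|e'\|_\beta\le2R$, the Taylor polynomial of $e$ at $x$ of degree $\lfloor s\rfloor$ is $O(\ell^s)$ at these points. By Lagrange interpolation, its value $e(x)$ at $x$ is $O(\ell^s)$ too. ∎

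*Proof of Theorem 5.2.* Joint densities in both classes are bounded. Hence each $\phi_{\gamma,k,\sigma}$ has variance and supremum at most $C/\sigma$. Condition on the first half of the sample. For suitable $C_3$, Bernstein's inequality and a union bound over $O(n^2)$ functions give an event $E$ of probability at least $1-\delta/4$ on which:

- every average in Step 2 is within $r(\sigma)$ of its expectation;
- every covariance in Step 3 is within $r(1)$ of its true value.

(a) Let $P\in\mathcal M_\leftarrow$. On $E$, every kept curve satisfies the hypothesis of Lemma 5.3, so it fails Step 3. Thus $\mathbb P(\varphi_\to=1)\le\delta/4$.

(b) Let $P\in\mathcal M_\to$ have a crease, and take $A\ge1$. Since $a\ge h^{s-1}$, the condition on $n$ gives $\lambda/n\le\eta a^2h$, where $\eta$ is as small as we wish when $C$ is large. Since $a\le h^{3/4}$ and $s\ge2$,
$$\ell^s\le(\eta h^{5/2})^{s/(2s+1)}\le\eta^{2/5}h .$$
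Lemma 5.5 therefore supplies a curve satisfying the hypotheses of Lemma 5.4.

For the widths in that lemma, $r(\sigma)=O(\sqrt\eta\,a)$ and $\sigma^\beta=O(a/A)$. With $A$ large and $\eta$ small, the curve passes Steps 2 and 3 on $E$. Hence $\varphi_\to=1$ with probability at least $1-\delta/2$. The mirror image of the argument for (a) gives $\varphi_\leftarrow=0$ with probability at least $1-\delta/4$.

(c) In this part, $n$ denotes the total number of observations. Let $P_0$ be the law of $(X,(X+N)/\sqrt2)$ for independent standard Gaussians $X$ and $N$. It is invariant under exchanging the variables.

Choose $J\asymp1/h$ points $c_j\in[0,1]$ at mutual distance at least $2h$. Define $P_j$ by adding
$$a\,K\big((t-c_j)/h\big)/\|K\|_\infty$$
to the noise density, and let $Q_j$ be its mirror image. For small $h_0$, these laws belong to $\mathcal M_\to$ and $\mathcal M_\leftarrow$ respectively, and have $(h,a)$-creases.

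Write $dP_j/dP_0=1+v_j$. The $v_j$ have mean zero and disjoint supports, with $|v_j|\le1/2$ and $P_0v_j^2\le Ca^2h$. Therefore
$$\chi^2\Big(\frac1J\sum_jP_j^{\otimes n}\,\Big\|\,P_0^{\otimes n}\Big)=\frac1{J^2}\sum_j\big((1+P_0v_j^2)^n-1\big)\le\frac{e^{Cna^2h}}J .$$
The same bound holds for the mixture of the $Q_j^{\otimes n}$. A successful procedure forces the two mixtures to be at total variation distance at least $1/2$. This requires $na^2h\ge C^{-1}\log(1/h)$.

Also $\mathrm{KL}(P_1\|Q_1)\le\chi^2(P_1\|Q_1)\le Ca^2h$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) bounds the sum of the two error probabilities below by $\frac12e^{-Cna^2h}$. This requires $na^2h\ge C^{-1}\log(1/(4\delta))$.

The two requirements together give the stated bound. For direct observation of the noise, apply the same two computations to the perturbed noise laws against the standard Gaussian. ∎

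Table 1 places the identifiability result among related ones.

**Table 1. Comparison of model classes.** All rows assume acyclicity and independent noises.

| Model | Mechanism | What excludes the reverse model |
|---|---|---|
| LiNGAM | $bx+t$ | A non-Gaussian cause or noise |
| Additive noise | $f(x)+t$ | Failure of an ordinary differential equation |
| Location-scale noise | $f(x)+g(x)t$ | Failure of a partial differential equation |
| This paper | Any $C^s$ function with $\partial_tf>0$ | One singular noise level moved by the cause |

## 6. Examples

We report exact examples rather than simulations. The first three use the design of Ding and Zhang (2025) after rescaling: $Y=X+N$ with Gaussian $X$.

**Laplace noise.** The level $0$ is singular for $s\geq2$. By Corollary 4.6, there is no $C^2$ reverse model of any form. This remains true if $X+N$ is replaced by any $C^2$ mechanism whose conditional median is not constant.

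More generally, suppose $p_N(t)=q_0(t)+b|t-c|$ near $c$, with $|b|$ small. Choose $K$ with $\int K(z)|z|\,dz\neq0$. The noise then has an $(h,2|b|h)$-crease for all small $h$. For $s>2$, taking $h\asymp|b|^{1/(s-2)}$ in Theorem 5.2 shows that
$$O\big(|b|^{-2-3/(s-2)}\log(1/(|b|\delta))\big)$$
observations suffice, uniformly over the mechanisms in $\mathcal M_\to$.

**Poisson noise.** Proposition 4.7 excludes every $C^1$ reverse mechanism that is an increasing diffeomorphism of $\mathbb R$ in its noise, whatever the law of that noise.

**Exponential noise.** This law is $C^\omega$-Gaussian on its open support. For standard $X$ and $N$, the joint density on $\{x<y\}$ is proportional to $e^{-(x-1)^2/2}e^{-y}$. Hence
$$M=\Phi(X-1)/\Phi(Y-1)$$
is uniform and independent of $Y$, and it gives an analytic reverse model. Here a functional restriction such as linearity really is needed.

**Everywhere rough sources.** Let $W$ be a bounded, continuous, nowhere differentiable function. For every $\varepsilon>0$, all levels of the density proportional to $\exp(-t^2/2+\varepsilon W(t))$ are singular for $s=2$. By Theorem 4.4(a), such sources are identifiable under arbitrary $C^2$ mixing, however close they are to Gaussian.

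## 7. Conclusion

The identifiability of LiNGAM is one case of a broader principle: a causal direction is revealed by noise that the permitted transformations cannot make Gaussian. For smooth mechanisms, this principle identifies causal graphs and counterfactuals from one singular level per mechanism, and gives exact conditions for nonlinear ICA. In the bivariate case it yields a test that needs no prior knowledge of roughness and has optimal sample complexity. The results assume independent noises, and by Corollary 4.6 they cannot extend to smooth sources without further restrictions. Hidden confounding and finite-sample guarantees for larger graphs remain open.
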